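# Justifying by Precedent: Tight Bounds on Proof Trees in Privacy Case Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the case law framework PriCL of Backes, Bendun, Hoffmann and Marnau, a formula is permitted if a proof tree derives it from precedents and from axioms that follow from the case at hand. We determine how large such a tree has to be. With $n$ citable holdings and no binding precedent, $S(n)=n\binom{n-1}{\lfloor n/2\rfloor}\sim 2^n\sqrt{n/(2\pi)}$ references always suffice. For the logic proposed for PriCL, conjunctions of $\mathcal{ALC}$ axioms, we show that this bound is exact. More generally, fix a TBox and a goal concept, and let precedents conclude sets of atomic assertions under prerequisites over a separate vocabulary. If the resulting query is first-order rewritable, polynomially many references suffice. Otherwise, databases of polynomial size require at least $S(n-1)$ references, and exactly $S(n)$ if the TBox is consistent with all such sets of assertions. If repeated subtrees are stored only once, polynomial size can always be achieved if and only if the query is rewritable into monadic Datalog. The lower bounds need no complexity assumption and allow arbitrary formulas of the logic at inner nodes.

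## 1 Introduction

Privacy statutes leave many of their central terms to the courts. An organization that wants to know whether it may disclose a record must therefore consult earlier decisions. If it automates this step, it needs more than the answer. It also needs an argument that an auditor can check against the precedents cited.

Backes, Bendun, Hoffmann and Marnau [3] formalized such arguments in their framework PriCL. An argument is a tree of AND and OR steps whose leaves are axioms or references to earlier cases. They give an algorithm that searches for an argument citing each earlier assessment at most once. They also propose a logic for the formulas in the tree, namely conjunctions of axioms of the description logic $\mathcal{ALC}$.

Their trees can, however, reason by cases. The circumstances may guarantee that one of several precedents applies without determining which. The algorithm misses such arguments, as we explain in Section 2. This raises the question of how far its guarantee of a short witness extends to all permitted formulas.

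**Our contribution.** We answer this question in three steps.

- We show that every permitted formula has a justification with at most $S(n)+mn$ references, where $n$ counts citable holdings and $m$ counts binding precedents.
- We classify all fixed $\mathcal{ALC}$ TBoxes and satisfiable goal concepts, for non-binding precedents that conclude atomic assertions under prerequisites over a separate vocabulary. The worst-case number of references is polynomial if the query is first-order rewritable, and lies between $S(n-1)$ and $S(n)$ otherwise. Already the TBox $\{\exists r.Q\sqsubseteq Q\}$ forces exactly $S(n)$ references, which exceeds $2.7\cdot10^{12}$ for $n=40$.
- In the same setting, we show that sharing repeated subtrees restores polynomial size exactly for the queries rewritable into monadic Datalog. One TBox with two axioms forces $\binom n{\lfloor n/2\rfloor}$ distinct subtrees, which is optimal up to an additive $n+2$.

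**Related work.** We know of no earlier lower bound on the size of PriCL justifications. The step from supporting sets to reasoning by cases parallels the step from simple-minded to basic output in the input/output logics of Makinson and van der Torre [16].

Erasing the formulas from a justification leaves a monotone Boolean formula, so the closest lower bounds concern monotone formulas and query provenance. For reachability, the optimal monotone formula size is quasi-polynomial [10]. Fan, Koutris and Roy [6] show for several classes of Datalog programs that polynomial provenance formulas exist exactly in the bounded case. Polynomial provenance circuits exist for all of Datalog [5]. Pitassi and Robere [17] prove a monotone formula lower bound of $2^{\Omega(n)}$ for an explicit function. Monotone complexity also underlies lower bounds for modal proofs [9] and for query rewritings [11]. Proof size for ontology-mediated queries under fixed inference rules is studied in [2].

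Our bound on references is exact, and it does not follow from these results. The Boolean function underlying its hard instances is majority, which has small monotone formulas [1]. The hardness comes from the limits on what an intermediate conclusion can say.

We use several known tools. The translation of $\mathcal{ALC}$ queries into constraint satisfaction follows Bienvenu, ten Cate, Lutz and Wolter [4]. Our wire gadget adapts to a distinguished individual the product construction of Larose, Loten and Tardif [13], which Larose and Tesson [14] used to encode connectivity. Canonical Datalog programs and the form of sparse incomparability that we need go back to Feder and Vardi [7]; see also [8, 12].

## 2 Ingredients

We first describe the features of PriCL on which the bounds depend. Numbered items of [3] refer to its long version.

**Holdings.** Each node of a proof tree determines a subcase. A new case may refer to any warranted subcase of a case that it is allowed to cite. We call these subcases *holdings*. The database stays fixed while a justification is written.

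**Reasoning by cases.** The prerequisite of an OR node is the disjunction of those of its children [3, Def. 1]. Suppose that two precedents conclude $Q(a)$, one under the prerequisite $P_1(a)$ and one under $P_2(a)$. Let the world knowledge be empty and the case description be $(P_1\sqcup P_2)(a)$. An OR node over the two references justifies $Q(a)$.

Neither prerequisite follows from the case description, so $Q(a)$ has no supporting set in the sense of [3, Def. 11]. Hence the characterization in [3, Thm. 2], and the algorithm built on it, cover only some permitted formulas. Our lower bounds concern the others.

**Axioms.** Definition 4 of [3] displays only a condition on the combined prerequisites of a tree. The accompanying text and the consistency test [3, Alg. 2] also require each axiom leaf to follow from the world knowledge and the case description. We adopt this requirement, and our proofs use it.

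**Intermediate conclusions.** Each node carries a formula of the underlying logic. A step may be any valid entailment, however hard to verify, and formulas may be of any size. The logic of [3, Sect. 5] has unions of concepts, but it has no disjunctions of axioms.

## 3 Defining Justifications

### 3.1 Justifications and Grounds

We assume a logic with classical semantics that is closed under conjunction. Fix a consistent database, a court, world knowledge $\mathsf{KB}_W$ and a case description, and put $K=\mathsf{KB}_W\wedge\mathsf{CaseDesc}$. Number the holdings $1,\dots,n$. Let $q_i$ be the decision formula of holding $i$, and let $p_i$ be the prerequisite that a reference to it must entail. For $A\subseteq[n]$, write $p_A$ and $q_A$ for the corresponding conjunctions.

Every node of a proof tree has a formula as its *label*, and every leaf also has a prerequisite. The conditions $\mathsf{pres}$ and $\mathsf{facts}$ combine the prerequisites and the labels of the leaves, respectively, according to the AND and OR nodes. They are evaluated semantically and need not be formulas of the logic.

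**Definition 1 (Justification).** A *justification* of $f$ is a finite proof tree with root label $f$ such that:

- **(J1)** Each leaf is an *axiom* or a *reference*. An axiom has label and prerequisite $\alpha$, where $K\models\alpha$. A reference to holding $i$ has label $q_i$ and a prerequisite $\mathsf{pre}$ with $\mathsf{KB}_W\wedge\mathsf{pre}\models p_i$.
- **(J2)** The label of an AND node follows from the conjunction of its children's labels. The label of an OR node follows from the label of each child.
- **(J3)** $K\models\mathsf{pres}$, and $K\wedge\mathsf{facts}$ is satisfiable.
- **(J4)** For each binding precedent $D$, either $\mathsf{KB}_W\wedge\mathsf{pres}\wedge\mathsf{pres}_D$ is unsatisfiable or $\mathsf{KB}_W\wedge\mathsf{facts}\wedge\mathsf{facts}_D$ is satisfiable.

The formula $f$ is *permitted* if it has a justification.

This is [3, Def. 10] with the consistency conditions written out. We measure a justification by its number of references and by its number of *distinct subcases*, that is, distinct labeled subtrees.

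A *ground* of a proof tree is a subtree that contains the root, all children of each of its AND nodes, and exactly one child of each of its OR nodes. Two properties follow by induction.

- **(G1)** An interpretation satisfies $\mathsf{pres}$ if and only if it satisfies all leaf prerequisites of some ground. The same holds for $\mathsf{facts}$ and leaf labels.
- **(G2)** Under (J2), the leaf labels of any ground together entail the root label.

### 3.2 Case Law over a Fixed Ontology

Formulas are now conjunctions of $\mathcal{ALC}$ concept inclusions, concept assertions $C(c)$ and role assertions $r(c,c')$. We write $\bot$ as $\top\sqsubseteq\bot$. Different individual names may denote the same element. For a finite set $\Sigma$ of concept and role names, a *$\Sigma$-ABox* is a finite set of assertions $Y(c)$ and $r(c,c')$ with $Y,r\in\Sigma$, read as a conjunction.

**Definition 2 (Query).** A *query* $\mathcal Q=(\mathcal T,\Sigma,Q)$ consists of an $\mathcal{ALC}$ TBox $\mathcal T$, a finite set $\Sigma$ of names, and a concept name $Q\in\Sigma$ that is satisfiable with respect to $\mathcal T$. It is *conflict-free* if every $\Sigma$-ABox is consistent with $\mathcal T$.

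In a finite $\Sigma$-structure, read as an ABox $\mathcal A$, the query selects the elements $c$ with $\mathcal T\wedge\mathcal A\models Q(c)$. It is *FO-rewritable* if some first-order formula always selects the same elements. It is *MDLog-rewritable* if some Datalog program whose derived predicates have arity at most one does so. We allow isolated elements in structures and atoms $\mathsf{true}(c)$ in rules.

The query is *bounded* if there is a $d$ such that, whenever $\mathcal T\wedge\mathcal A\models Q(a)$, at most $d$ assertions of $\mathcal A$ already suffice. This is the same as being rewritable into a union of conjunctive queries. By Rossman's theorem [18], a first-order query preserved under homomorphisms of finite structures is such a union. Hence bounded and FO-rewritable are equivalent; cf. [8, Prop. 4.1].

**Definition 3 (Instance).** A *$\mathcal Q$-instance* with $n$ precedents is given by $\Sigma$-ABoxes $\mathcal A_0,\dots,\mathcal A_n$, each consistent with $\mathcal T$, and by satisfiable Boolean combinations $\Gamma_0,\dots,\Gamma_n$ of concept names that do not occur in $\mathcal Q$.

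- The world knowledge is $\mathcal T$, the case description is $\mathcal A_0\wedge\Gamma_0(a)$, and the formula to be justified is $Q(a)$.
- Precedent $i\in[n]$ has case description $\Gamma_i(a)$. Its proof tree is one assessment with prerequisite $p_i=\Gamma_i(a)$ and label $q_i=\mathcal A_i$.
- All precedents are warranted and citable, and the must-agree relation is empty.

The instance is *positive* if $Q(a)$ is permitted.

Such a database is consistent in the sense of [3], and its holdings are its $n$ precedents.

## 4 The Size of Justifications

**A general upper bound.** Put
$$S(n)=\max_j\, j\binom nj=n\binom{n-1}{\lfloor n/2\rfloor}.$$
The maximum is attained at $j=\lfloor n/2\rfloor+1$.

**Theorem 1.** *In any logic as in Section 3.1, let $f$ be permitted, with $n$ holdings and $m$ binding precedents. Then $f$ has a justification with at most $S(n)+mn$ references. If $m=0$, this justification can also be chosen to have at most $\binom n{\lfloor n/2\rfloor}+n+2$ distinct subcases.*

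*Proof sketch.* List all minimal sets of holdings that entail $f$ together with $K$, and add at most one ground per binding precedent. The full proof is in Appendix A.1.

**Counting references.** This construction draws no intermediate conclusions. One would expect to do better by factoring out common parts of the listed sets. The next theorem shows that in the worst case this gains at most a constant factor, and nothing at all for conflict-free queries, unless the query is FO-rewritable.

Let $J_{\mathcal Q}(n)$ be the least number such that every positive $\mathcal Q$-instance with $n$ precedents has a justification with at most that many references.

**Theorem 2.** *Let $\mathcal Q$ be a query.*

1. *If $\mathcal Q$ is FO-rewritable, then $J_{\mathcal Q}(n)=O(n^d)$ for some $d$.*
2. *Otherwise, $S(n-1)\le J_{\mathcal Q}(n)\le S(n)$ for all $n\ge3$. If in addition $\mathcal Q$ is conflict-free, then $J_{\mathcal Q}(n)=S(n)$.*

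*For fixed $\mathcal Q$, instances witnessing the lower bounds can be constructed in time polynomial in $n$.*

*Proof sketch.* The case description says that a majority of the precedents applies. Each precedent supplies some edges of a network, and the goal follows once the terminals are connected. A label can retain an edge only by repeating a role assertion. We use this to find, for each smallest majority $A$ and each $i\in A$, a reference to $i$ whose position in the tree determines $A$. The full proof is in Appendix A.3.

**Example 1.** Let $\mathcal Q_{\rm reach}=(\{\exists r.Q\sqsubseteq Q\},\{r,Q\},Q)$. It may be read as "data derived from releasable data is releasable". This query expresses reachability and is conflict-free, so $J_{\mathcal Q_{\rm reach}}(n)=S(n)$ for $n\ge3$. Its precedents never contradict each other. No set of them entails $\neg Q(a)$, so in the hard instances $Q(a)$ is even deducible in the sense of [3].

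**Sharing subcases.** A large tree may still have a short description if it repeats itself. Let $\mathcal Q_{\rm odd}$ be the query with $\Sigma=\{r,Q\}$ and the TBox
$$\neg Q\sqcap Y\sqsubseteq\forall r.(\neg Q\sqcap\neg Y),\qquad \neg Q\sqcap\neg Y\sqsubseteq\forall r.(\neg Q\sqcap Y).$$

**Theorem 3.** *Let $\mathcal Q$ be a query.*

1. *If $\mathcal Q$ is MDLog-rewritable, then every positive $\mathcal Q$-instance has a justification whose number of distinct subcases, and whose labels, are polynomially bounded in the size of the instance.*
2. *Otherwise, no polynomial in the size of the instance bounds the number of distinct subcases needed.*
3. *For every $n\ge3$ there is a positive $\mathcal Q_{\rm odd}$-instance with $n$ precedents and of size polynomial in $n$ in which every justification has at least $\binom n{\lfloor n/2\rfloor}$ distinct subcases.*

*Proof sketch.* The canonical monadic program derives only statements about single individuals, and these can serve as labels. If no such program is complete, a ground can be forced to combine many role assertions in one step. Such a step serves only a small fraction of the possible circumstances. The full proof is in Appendix A.4.

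## 5 Logic Selection

The logic in [3] is chosen for its expressivity, the complexity of its reasoning problems and its tool support. The size of justifications is a separate criterion. For $\mathcal Q$-instances, our theorems give the following worst cases.

| Query | References | Distinct subcases (in the instance size) |
|---|---|---|
| FO-rewritable | polynomial in $n$ | polynomial |
| MDLog- but not FO-rewritable | $\Theta(\sqrt n\,2^n)$ | polynomial |
| not MDLog-rewritable | $\Theta(\sqrt n\,2^n)$ | not polynomial |

The row to which a query belongs is decidable [4, 8]. (Those papers disregard isolated elements. Adding an unused concept name to $\Sigma$ removes the difference.) Tractable reasoning does not prevent the blow-up. The queries $\mathcal Q_{\rm reach}$ and $\mathcal Q_{\rm odd}$ lie in the second and third row, and both can be evaluated by graph search.

Allowing disjunctions of axioms as labels does help with our majority instances. They are built from a polynomial-size monotone formula $\Phi$. Replace each variable of $\Phi$ by the corresponding reference, and label each gate by the corresponding combination of the $\mathcal A_i$. Add an AND node labeled $Q(a)$ above this tree and the axiom $K$. If the instance has the extra precedent of Appendix A.3, join a reference to it by an OR node. The result is a justification of polynomial size.

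Finally, a privacy case in [3] decides a predicate $\mathsf{is\_legal\_action}$ that may not occur in $K$. To meet this requirement, conjoin $(\neg Q\sqcup\mathsf{is\_legal\_action})(a)$ to every $q_i$ and ask for $\mathsf{is\_legal\_action}(a)$. The lower bound proofs are unchanged if the interpretation $\mathfrak B$ of Appendix A.2 gives the new predicate the extension of $Q$.

## 6 Conclusion

We determined the exact worst-case number of references in a PriCL justification without binding precedents. For atomic precedents over a fixed $\mathcal{ALC}$ ontology, this worst case is reached up to a constant factor as soon as first-order rewritability fails, and monadic Datalog marks the limit of what sharing can repair. We leave open whether the bound in Theorem 3(2) is always exponential, and whether the term $mn$ in Theorem 1 is needed.

## A Postponed Proofs

### A.1 Proof of Theorem 1

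For $A\subseteq[n]$ with $K\wedge q_A\models f$, the *branch for $A$* is an AND node labeled $f$. Its children are the axiom $K$ and, for each $i\in A$, a reference to $i$ with prerequisite $p_i$. Let $\mathcal M$ be the family of inclusion-minimal such sets $A$. The *canonical tree* $\Pi^*$ is an OR node labeled $f$ over the branches for the members of $\mathcal M$.

Let $\Pi$ be a justification of $f$. By (J1) and (G2), the holdings cited in any ground of $\Pi$ include a member of $\mathcal M$. By (G1), every model of $K$ therefore satisfies $p_A$ for some $A\in\mathcal M$. Likewise, every model of $K\wedge\mathsf{facts}(\Pi)$ satisfies $q_A$ for some $A\in\mathcal M$. So $\Pi^*$ satisfies (J1)–(J3).

The family $\mathcal M$ is an antichain, so $\sum_{A\in\mathcal M}\binom n{|A|}^{-1}\le1$ by the LYM inequality [15]. Hence $|\mathcal M|\le\binom n{\lfloor n/2\rfloor}$ and $\sum_{A\in\mathcal M}|A|\le S(n)$. Apart from the branches, the subcases of $\Pi^*$ are the whole tree and at most $n+1$ different leaves. This settles the case $m=0$.

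For general $m$, consider each binding $D$ for which $\mathsf{KB}_W\wedge\mathsf{facts}(\Pi)\wedge\mathsf{facts}_D$ has a model. Choose a ground of $\Pi$ whose leaf labels hold in that model. Add to the root of $\Pi^*$ an AND child labeled $f$ over the leaves of this ground. Merge references to the same holding by conjoining their prerequisites, so that at most $n$ remain.

The resulting tree $\Pi'$ satisfies (J1)–(J3), and it satisfies (J4) for these $D$. Moreover $\mathsf{pres}(\Pi')\models\mathsf{pres}(\Pi)$. For the added children this is (G1), and the original branches contain the axiom $K$. For every other binding $D$, the tree $\Pi$ satisfies the first alternative of (J4), and hence so does $\Pi'$. ∎

### A.2 Auxiliary Facts

**Types.** Fix a query $\mathcal Q$. Let $\mathsf{cl}$ consist of the subconcepts of $\mathcal T$ and the concept names in $\Sigma$. A *type* is the set of all members of $\mathsf{cl}$ that hold at some fixed element of a model of $\mathcal T$. Let $B$ be the finite set of types, and let $B^-$ be the set of types not containing $Q$.

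Define an interpretation $\mathfrak B$ with domain $B$. A concept name in $\mathsf{cl}$ holds at the types that contain it, and all other concept names hold everywhere. There is an $r$-edge from $x$ to $y$ if some model of $\mathcal T$ has an $r$-edge from an element of type $x$ to one of type $y$. By induction on $C\in\mathsf{cl}$, the concept $C$ holds at $x$ if and only if $C\in x$. So $\mathfrak B\models\mathcal T$.

A *solution* of a formula $\varphi$ is a map $h$ from individual names to $B$ with $(\mathfrak B,h)\models\varphi$. For a $\Sigma$-ABox $\mathcal A$, taking types turns any model of $\mathcal T\wedge\mathcal A$ into a solution of $\mathcal A$. Therefore
$$\mathcal T\wedge\mathcal A\models Q(a)\iff\text{no solution $h$ of $\mathcal A$ has } h(a)\in B^-.$$
In this case we say that $\mathcal A$ *proves the goal*. This property is preserved by ABox homomorphisms that fix $a$. In an instance, $\Gamma_0$ is satisfiable and uses fresh names. So $K\wedge q_A\models Q(a)$ holds if and only if $\mathcal A_0\cup\bigcup_{i\in A}\mathcal A_i$ proves the goal.

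In all our lower bound instances, $\mathcal A_0$ is empty and $\Gamma_0$ has no negation. Then $K$ contains no role assertion, and every map $h$ is a solution of $K$.

**Lemma 1.** *If a satisfiable formula $\varphi$ entails a role assertion, then this assertion is a conjunct of $\varphi$.*

*Proof.* Take a model $I$ of $\varphi$. For each name $c$, add a new element $\hat c$ with the same concept names as $c^I$ and the same outgoing edges to old elements. Add an $r$-edge from $\hat c$ to $\hat c'$ for each conjunct $r(c,c')$ of $\varphi$, and let $c$ denote $\hat c$.

The map that sends $\hat c$ to $c^I$ and fixes the old elements is a bisimulation, so it preserves all $\mathcal{ALC}$ concepts. The new interpretation thus satisfies $\varphi$. It satisfies no role assertion other than the conjuncts of $\varphi$. ∎

**Threshold networks.** Sorting networks of depth $O(\log n)$ can be constructed in polynomial time [1]. Unfolding one output gives a monotone formula $\Phi_{n,k}$ of polynomial size that is true exactly when at least $k$ of its $n$ variables are true.

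Turn $\Phi_{n,k}$ into a graph $N_{n,k}$ with two terminals. An occurrence of variable $i$ becomes a path of two edges, both *tagged* $i$. Conjunction becomes series composition, and disjunction becomes parallel composition. The graph is simple and bipartite, with both terminals in the same class. The edges with tags in $A$ connect the terminals if and only if $|A|\ge k$.

### A.3 Proof of Theorem 2

If $\mathcal Q$ is bounded by $d$, then every member of $\mathcal M$ in Appendix A.1 has at most $d$ elements. The canonical tree then has $O(n^d)$ references, which proves (1). The upper bound in (2) is Theorem 1. From now on, let $\mathcal Q$ be unbounded.

**Wires.** Let $b\in B^-$, and consider a simple graph with distinct terminals $s$ and $t$. Give each vertex $v$ a *fiber* $F_v=\{v\}\times B\times B$ of individual names. Put $\pi_1(v,x,y)=x$, $\pi_2(v,x,y)=y$ and $\pi_1(a)=\pi_2(a)=b$. Define the following ABoxes, where truth refers to $\mathfrak B$.

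- $W_s$ contains all $\Sigma$-assertions over $F_s\cup\{a\}$ that are true under $\pi_1$.
- $W_t$ contains all $\Sigma$-assertions over $F_t\cup\{a\}$ that are true under $\pi_2$.
- For an edge $uv$, $W_{uv}$ contains all $\Sigma$-assertions over $F_u\cup F_v\cup\{a\}$ that are true under both $\pi_1$ and $\pi_2$.

**Lemma 2.** *There is a $b\in B^-$, depending only on $\mathcal Q$, such that for every path $P$ from $s$ to $t$ the ABox $W_s\cup W_t\cup\bigcup_{e\in P}W_e$ proves the goal.*

*Proof.* Call an ABox *critical* if it proves the goal and no proper subset does. Let $G(\mathcal A)$ be the graph on the individuals of $\mathcal A$ other than $a$, in which two different individuals are adjacent if they share an assertion.

*Step 1: for critical $\mathcal A$, the components of $G(\mathcal A)$ have unbounded diameter.* We use sparse incomparability [12, Thm. 1]. It states that for every finite relational structure $\mathbf S$ and all $g$ and $w$, there is a finite structure $\mathbf S'$ of girth greater than $g$ that maps homomorphically to $\mathbf S$, and that maps to the same structures of size at most $w$ as $\mathbf S$ does.

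Suppose that all these diameters are at most $\delta$, and let $\mathcal A$ prove the goal. Form $\mathbf S$ by deleting $a$ and recording the assertions $r(a,c)$ and $r(c,a)$ as new unary symbols on $c$. For $x\in B$, let $\mathfrak B_x$ be the $\Sigma$-part of $\mathfrak B$, with these symbols denoting the $r$-successors and $r$-predecessors of $x$. Then $\mathcal A$ has a solution with $h(a)=x$ if and only if $\mathbf S$ maps to $\mathfrak B_x$ and $x$ satisfies the assertions that mention only $a$.

Apply sparse incomparability with $g=2\delta+1$ and $w=|B|$. Reattach $a$ to $\mathbf S'$ as the unary symbols prescribe, and restore the assertions that mention only $a$. The resulting ABox proves the goal and maps to $\mathcal A$ by a homomorphism fixing $a$. Let $\mathcal C$ be a critical subset of it. The components of $G(\mathcal C)$ have diameter at most $\delta$ and no cycle of length at most $2\delta+1$, so they are trees. Root them arbitrarily.

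For a child $c'$ of an individual $c$, let $\mathcal C_{c'}$ consist of the assertions of $\mathcal C$ that mention the subtree at $c'$. It shares only the individuals $c$ and $a$ with the rest of $\mathcal C$. Consider the set of pairs $(h(a),h(c))$ over all solutions $h$ of $\mathcal C_{c'}$. If two children of $c$ gave the same set, the assertions of one of them could be deleted, contradicting criticality. So $c$ has at most $2^{|B|^2}$ children. In the same way, there are at most $2^{|B|}$ components.

Hence $|\mathcal C|$ is bounded in terms of $\mathcal Q$ and $\delta$. The image of $\mathcal C$ in $\mathcal A$ is a subset of bounded size that proves the goal. This contradicts the unboundedness of $\mathcal Q$.

*Step 2: folding a critical ABox onto a path.* Let $\ell\ge1$. By Step 1, some critical $\mathcal A$ has $|B|+1$ individuals at pairwise distance at least $\ell+2$ in $G(\mathcal A)$. For each such $c$, the assertions not mentioning $c$ have a solution $h_c$ with $h_c(a)\in B^-$. Two of these individuals, $c$ and $c'$, have the same value $h_c(a)=h_{c'}(a)$. Fix a value $b$ that arises in this way for infinitely many $\ell$. A pair that works for $\ell$ also works for smaller $\ell$, so $b$ arises for every $\ell$.

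Let $P=v_0\dots v_\ell$ with $v_0=s$ and $v_\ell=t$, and take $\mathcal A$, $c$ and $c'$ for this $\ell$ and $b$. Map $a$ to itself, and map every other individual $o$ to
$$\big(v_{j(o)},\,h_{c'}(o),\,h_c(o)\big),\qquad j(o)=\min\{\ell,\ \max\{0,\ \mathrm{dist}(c,o)-1\}\}.$$
Distances between different components are infinite.

An assertion mentioning $c$ is true under $h_{c'}$, and its individuals other than $a$ have $j=0$. It is therefore sent into $W_s$. Likewise, an assertion mentioning $c'$ is sent into $W_t$. Every other assertion is true under both solutions, and the values of $j$ on its individuals differ by at most one. It is sent into $W_e$ for some $e\in P$. So the map is a homomorphism fixing $a$, and the lemma follows. ∎

**The instance.** Fix $b$ as in Lemma 2. Let $n\ge2$ and $k=\lfloor n/2\rfloor+1\ge2$. Let $N$ consist of four copies of $N_{n,k}$ in series, with junctions $s=u_0,u_1,u_2,u_3,u_4=t$. With fresh concept names $P_i$, put
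$$\mathcal A_0=\emptyset,\quad\Gamma_0=\Phi_{n,k}(P_1,\dots,P_n),\quad\Gamma_i=P_i,\quad\mathcal A_i=W_s\cup W_t\cup\bigcup_{e\text{ tagged }i}W_e.$$

A *cut* is a vertex set $X$ with $s\in X$ and $t\notin X$. Let $h_X$ agree with $\pi_1$ on the fibers over $X$ and with $\pi_2$ on the other fibers, and let it send all remaining names to $b$. The *cut model* $I_X=(\mathfrak B,h_X)$ satisfies $K$, $W_s$ and $W_t$, and it falsifies $Q(a)$. It satisfies $W_e$ whenever $e$ does not cross the cut. Since $k\ge2$, the edges tagged $i$ do not connect $s$ to $t$. So each $\mathcal A_i$ holds in some cut model, and we have defined a $\mathcal Q$-instance.

By Lemma 2, $K\wedge q_A\models Q(a)$ for every $k$-set $A$. Every model of $K$ satisfies $p_A$ for some $k$-set $A$. If $\mathcal Q$ is conflict-free, an OR node over the branches for all $k$-sets is therefore a justification.

If $\mathcal Q$ is not conflict-free, we add an extra precedent with $\Gamma_{n+1}=P_{n+1}$ and $\mathcal A_{n+1}=\{Q(a)\}$. Adding its branch makes $K\wedge\mathsf{facts}$ satisfiable, so this instance with $n+1$ precedents is positive.

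It remains to show that in both instances every justification $\Pi$ has at least $k\binom nk=S(n)$ references.

**What labels can say.** A *link* is a role assertion between two different fibers. Since $N$ is simple, a link belongs to $W_e$ for at most one edge $e$. For a node $\nu$ of $\Pi$, let $E(\nu)$ be the set of edges $e$ such that the label of $\nu$ contains a link from $W_e$.

Any axiom other than a link mentions at most one fiber. So it is true in all cut models, or it is false in all of them, or there is a vertex $v\notin\{s,t\}$ for which one of the following holds:

- it is true in $I_X$ exactly when $v\in X$;
- it is true in $I_X$ exactly when $v\notin X$.

A node whose label has a conjunct of one of these two kinds *pins $v$ inside* or *pins $v$ outside*, respectively.

Fix a $k$-set $A\subseteq[n]$. There is a model of $K$ in which $P_i(a)$ holds exactly for $i\in A$. By (J1), (J3) and (G1), the tree $\Pi$ has a ground $\Pi_A$ that cites only precedents in $A$. For an inner node $\nu$ of $\Pi_A$, define the following from its children in $\Pi_A$.

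- $E^+(\nu)$ is the union of their sets $E(\cdot)$.
- $\mathrm{In}(\nu)$ consists of $s$ and the vertices that they pin inside.
- $\mathrm{Out}(\nu)$ consists of $t$ and the vertices that they pin outside.

Call $\nu$ *closing* if a walk in $E^+(\nu)$, possibly of length zero, joins $\mathrm{In}(\nu)$ to $\mathrm{Out}(\nu)$.

**Lemma 3.** *Suppose that the subtree of $\Pi_A$ at $\nu$ contains no closing node. Then:*

- *(a) The label of $\nu$ holds in some cut model.*
- *(b) Every link in this label occurs in a reference leaf of that subtree. In particular, all edges in $E(\nu)$ have tags in $A$.*
- *(c) If $\nu$ pins $v$ inside, then $\nu$ is an inner node and a walk in $E^+(\nu)$ joins $v$ to $\mathrm{In}(\nu)$. The same holds for outside and $\mathrm{Out}(\nu)$.*

*Proof.* We use induction on the subtree. An axiom leaf holds in all cut models, so it pins nothing. It contains no link, by Lemma 1 applied to $K$. A reference leaf has label $\mathcal A_i$ with $i\in A$, and this holds in some cut model. Its conjuncts other than links hold in all cut models, so it pins nothing either.

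Let $\nu$ be an inner node, and let $X$ be the set of vertices joined to $\mathrm{In}(\nu)$ in $E^+(\nu)$. As $\nu$ is not closing, $X$ is a cut disjoint from $\mathrm{Out}(\nu)$. No edge of $E^+(\nu)$ crosses it.

We check that $I_X$ satisfies the labels of the children of $\nu$ in $\Pi_A$. By (a), none of their conjuncts is false in all cut models, and $X$ respects all their pins. This covers the conjuncts other than links. By (b), each of their links lies in some $W_e$. Then $e\in E^+(\nu)$, so the link holds in $I_X$.

By (J2), the label of $\nu$ holds in $I_X$. This proves (a) and the first half of (c). For the second half, repeat the argument with the complement of the set of vertices joined to $\mathrm{Out}(\nu)$. Finally, the conjunction of the children's labels is satisfiable and entails the label of $\nu$. So Lemma 1 and the induction hypothesis give (b). ∎

**Extracting a walk.** The root label $Q(a)$ fails in all cut models, so $\Pi_A$ has a closing node. Choose one, $\zeta$, with no closing node below it. Lemma 3 applies to all proper descendants of $\zeta$ in $\Pi_A$.

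Take a walk in $E^+(\zeta)$ between some $v\in\mathrm{In}(\zeta)$ and some $v'\in\mathrm{Out}(\zeta)$. If $v\ne s$, a child $\nu_1$ of $\zeta$ pins $v$ inside. By (c), we can extend the walk from $v$ within $E^+(\nu_1)$ to a vertex of $\mathrm{In}(\nu_1)$. Continue in this way along a descending chain of nodes. Leaves pin nothing, so the process ends at $s$. Extend the other end to $t$ in the same way.

The resulting walk joins $s$ to $t$, so it visits the middle junction $u_2$. If the visit lies in the extension toward $t$, follow the walk from there to $t$. Otherwise follow it to $s$. In either direction we move along a single descending chain of nodes. The two cases are symmetric, so assume the second.

We obtain a walk $e_1,\dots,e_w$ from $u_2$ to $u_0$, and proper descendants $\mu_1,\dots,\mu_w$ of $\zeta$ in $\Pi_A$, such that
$$e_j\in E(\mu_j),\quad\text{and the parent of $\mu_j$ is a proper ancestor of $\mu_{j'}$ whenever } j\le j'.\tag{$*$}$$

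Let $e_g$ be the edge with which this walk first reaches $u_1$. A walk between consecutive junctions contains a path through the copy of $N_{n,k}$ between them, so it carries at least $k$ different tags. By (b), all tags on our walk lie in $A$. Hence the tags of $e_1,\dots,e_g$ form exactly the set $A$, and so do the tags of $e_{g+1},\dots,e_w$.

**Counting.** For each $i\in A$, choose $j>g$ such that $e_j$ is tagged $i$. By (b), a link from $W_{e_j}$ occurs in a reference leaf of $\Pi_A$ at or below $\mu_j$. Call this leaf $\lambda(A,i)$. It cites precedent $i$, because no other precedent contains that link.

We claim that the leaf $\lambda=\lambda(A,i)$ also determines $A$. Climb from $\lambda$ toward the root of $\Pi$ and collect tags as follows. At an AND node, collect the tags of the edges in $E(\mu)$ for all children $\mu$. At an OR node, do so only for the child from which we came. This procedure depends only on $\Pi$ and $\lambda$.

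Since $\lambda$ lies in $\Pi_A$, the procedure inspects at each node exactly its children in $\Pi_A$. By (b), it collects only tags from $A$ up to and including $\zeta$. By $(*)$, it has by then visited the parents of $\mu_1,\dots,\mu_g$, so it has collected all of $A$. Thus $A$ is the collected set at the first moment at which that set has at least $k$ elements.

The map $(A,i)\mapsto\lambda(A,i)$ is therefore injective, and $\Pi$ has at least $k\binom nk=S(n)$ references. ∎

### A.4 Proof of Theorem 3

A *list assignment* $L$ gives every individual name $c$ a nonempty set $L(c)\subseteq B$. A map $h$ *respects* $L$ if $h(c)\in L(c)$ for all $c$. We call $L$ *stable* for a formula $\varphi$ if, for every name $c$ and every $x\in L(c)$, some solution $h$ of $\varphi$ respects $L$ and has $h(c)=x$.

A *$d$-witness* consists of a $\Sigma$-ABox $\mathcal A$ that proves the goal and a list assignment $L$ such that $L(a)\cap B^-\ne\emptyset$ and $L$ is stable for every subset of $\mathcal A$ of size at most $d$.

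**The canonical program.** The monadic program $\Delta_d$ has a predicate $Z_U$ for each $U\subseteq B$, and the rule $Z_B(c)\leftarrow\mathsf{true}(c)$. Consider any $\Sigma$-ABox $\mathcal A'$ of size at most $d$, up to renaming, and read its individuals $c_1,\dots,c_j$ as variables. For all $U_1,\dots,U_j\subseteq B$ and $i\le j$, the program has the rule
$$Z_U(c_i)\leftarrow\mathcal A'\wedge Z_{U_1}(c_1)\wedge\dots\wedge Z_{U_j}(c_j).$$
Here $U$ is the set of values $h(c_i)$ over the solutions $h$ of $\mathcal A'$ with $h(c_1)\in U_1,\dots,h(c_j)\in U_j$. The goal rules are $\mathsf{goal}(c)\leftarrow Z_U(c)$ for each $U$ disjoint from $B^-$, and $\mathsf{goal}(c)\leftarrow\mathsf{true}(c)\wedge Z_\emptyset(c')$.

Read $Z_U(c)$ as the $\mathcal{ALC}$ concept assertion "the type of $c$ lies in $U$", and read $\mathsf{goal}(c)$ as $Q(c)$. Every instantiation of a rule is then valid in all models of $\mathcal T$. In particular, $\Delta_d$ selects only correct answers.

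**Lemma 4.** *If $\Delta_d$ is not a rewriting of $\mathcal Q$, there is a $d$-witness. If $\mathcal Q$ is MDLog-rewritable, then $\Delta_d$ is a rewriting for some $d$.*

*Proof.* Suppose that $\mathcal A$ proves the goal but $\Delta_d$ does not derive $\mathsf{goal}(a)$. Start with all lists equal to $B$. Whenever a rule, applied to a subset of $\mathcal A$ and the current lists, yields a smaller list, replace the old list by it. For $a$ and for each individual $c$ of $\mathcal A$, the atom stating its current list remains derivable. So no list becomes empty, and $L(a)$ keeps meeting $B^-$. When the process stops, $(\mathcal A,L)$ is a $d$-witness.

Now take a monadic rewriting with at most $d$ body atoms per rule, and suppose that $(\mathcal A,L)$ is a $d$-witness. Unfold a derivation of $\mathsf{goal}(a)$ from $\mathcal A$ into an ABox $\mathcal A^*$. Each rule application gets a fresh copy of its individuals and $\Sigma$-assertions, and shares with its parent only the individual in its head, if any. Keep the name $a$ for the copy in the root.

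The rewriting derives $\mathsf{goal}(a)$ from $\mathcal A^*$, so $\mathcal A^*$ proves the goal. On the other hand, start with a value in $L(a)\cap B^-$. By stability it extends to a solution of $\mathcal A^*$, one rule application at a time from the root downward. This contradiction shows that there is no $d$-witness, so $\Delta_d$ is a rewriting. ∎

**Proof of (1).** Let $\Delta_d$ be a rewriting, and consider a positive instance. Instantiate the rules over its individuals and drop the atoms $\mathsf{true}(c)$. There are polynomially many instantiated rules, and their heads range over a polynomial number $H$ of atoms.

For an assertion $\alpha\in\mathcal A_0$, let $\Pi_\alpha$ be the axiom leaf $\alpha$. For any other assertion $\alpha$ that occurs in a precedent, let $\Pi_\alpha$ be an OR node labeled $\alpha$ over references, with prerequisites $p_i$, to all precedents $i$ containing it.

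For a head atom $\beta$ and $1\le j\le H$, let $\Pi_{\beta,j}$ be an OR node labeled $\beta$. It has one AND child labeled $\beta$ for each instantiated rule with head $\beta$. The children of this AND node are the axiom $K$, the trees $\Pi_\alpha$ for the $\Sigma$-assertions $\alpha$ in the body, and the trees $\Pi_{\beta',j-1}$ for the other body atoms $\beta'$. Trees with $j=0$ are undefined, rules that need an undefined tree are omitted, and an OR node without children is undefined. All these trees satisfy (J1) and (J2).

Consider a model of $K$, and let $\mathcal A$ be the union of $\mathcal A_0$ and those $\mathcal A_i$ whose prerequisites hold in it. By induction on $j$, if $\beta$ has a derivation of height at most $j$ from $\mathcal A$, then $\Pi_{\beta,j}$ is defined and the model satisfies its $\mathsf{pres}$. Since the instance is positive, $\mathcal A$ proves the goal, as in Appendix A.1. So $\mathsf{goal}(a)$ has a derivation of height at most $H$. It follows that $K\models\mathsf{pres}(\Pi_{\mathsf{goal}(a),H})$.

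By Appendix A.1, there is an $A\in\mathcal M$ for which $K\wedge q_A$ is satisfiable. Adding its branch to the root of $\Pi_{\mathsf{goal}(a),H}$ gives a justification with the required bounds. ∎

For the lower bounds, let $R(\zeta)$ be the set of role assertions in the labels of the children of an AND node $\zeta$. It depends only on the subcase at $\zeta$.

**Lemma 5.** *Consider an instance in which $\mathcal A_0$ is empty and $\Gamma_0$ has no negation, and a ground of a justification of $Q(a)$. Let $L$ be a list assignment with $L(a)\cap B^-\neq\emptyset$ that is stable for each $\mathcal A_i$ cited in the ground. Then the ground has an AND node $\zeta$ such that $L$ is not stable for $R(\zeta)$, and each member of $R(\zeta)$ occurs in an $\mathcal A_i$ cited in the ground.*

*Proof.* Stability is preserved under entailment. It holds for all leaf labels of the ground and fails for the root label. So some inner node has the property that $L$ is not stable for the conjunction of the labels of its children in the ground. Let $\zeta$ be a lowest such node.

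Then $L$ is stable for the label of every proper descendant of $\zeta$ in the ground. In particular, $\zeta$ is an AND node. At each inner node of the ground below $\zeta$, the conjunction of the children's labels is satisfiable. So Lemma 1 traces every member of $R(\zeta)$ down to a leaf, and this leaf is a reference because $K$ entails no role assertion.

If $L$ is stable for a label, then the inclusions and concept assertions of that label hold under every map respecting $L$. Stability for $R(\zeta)$ would therefore imply stability for the conjunction of the labels of the children of $\zeta$, contrary to the choice of $\zeta$. ∎

**Proof of (2).** Let $g\ge1$ and $d=|\Sigma|g^2$. By Lemma 4 there is a $d$-witness $(\mathcal A,L)$. Let $V$ be the set of individuals of $\mathcal A$ other than $a$, and let $M\ge2$. For $\sigma:V\to[M]$, let $\sigma(\mathcal A)$ be the copy of $\mathcal A$ in which each $c\in V$ is renamed to $(c,\sigma(c))$. Give each name $(c,j)$ the list $L(c)$.

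Create one precedent for each assertion in $\bigcup_\sigma\sigma(\mathcal A)$. Its prerequisite is the intersection of fresh concept names $P_{c,j}$, taken over the individuals $(c,j)$ that the assertion mentions. By stability, each assertion is consistent with $\mathcal T$. Add a precedent concluding $Q(a)$ under a further fresh prerequisite. Let $\mathcal A_0=\emptyset$, and let $\Gamma_0$ be the intersection over $c\in V$ of the concepts $P_{c,1}\sqcup\dots\sqcup P_{c,M}$.

For fixed $g$, this instance has $O(M^2)$ symbols. It is positive: take one branch for each $\sigma$ and one for the extra precedent.

Consider any justification. For each $\sigma$, some model of $K$ makes exactly the fresh names $P_{c,\sigma(c)}$ true at $a$. So some ground cites only assertions of $\sigma(\mathcal A)$. Lemma 5 gives an AND node $\zeta$ with $R(\zeta)\subseteq\sigma(\mathcal A)$ such that $L$ is not stable for $R(\zeta)$.

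Hence $|R(\zeta)|>|\Sigma|g^2$, and $R(\zeta)$ mentions at least $g$ individuals other than $a$. The subcase at $\zeta$ thus determines at least $g$ values of $\sigma$, and it serves at most a fraction $M^{-g}$ of all $\sigma$. The justification has at least $M^g$ distinct subcases. Since $g$ and $M$ were arbitrary, no polynomial bound holds. ∎

**Proof of (3).** The query $\mathcal Q_{\rm odd}$ is conflict-free, since $Q$ can be made true everywhere. Its TBox has a two-element model in which $Q$ is empty, $Y$ holds at one element, and $r$ joins the two elements in both directions. Let every list $L(c)$ consist of the two types of this model. Then $L$ is stable for every set of $r$-assertions whose underlying graph is bipartite.

Let $k=\lceil n/2\rceil\ge2$. Use the vertices of $N_{n,k}$ as individual names, with terminals $s=a$ and $t$. Let $\mathcal A_i$ contain $r(u,v)$ and $r(v,u)$ for each edge $uv$ tagged $i$, as well as $r(s,t)$ and $r(t,s)$. Put $\mathcal A_0=\emptyset$, $\Gamma_i=P_i$ and $\Gamma_0=\Phi_{n,k}(P_1,\dots,P_n)$.

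For a $k$-set $A$, the edges with tags in $A$ contain a path from $s$ to $t$, and its length is even. Together with the extra edge $st$, it forms an odd cycle through $a$. If $Q(a)$ were false, $Y$ would alternate along this cycle, which is impossible. So every $k$-set proves the goal, and the instance is positive.

In contrast, a set of edges carrying fewer than $k$ tags does not connect $s$ to $t$, so it remains bipartite when $st$ is added. In particular, $L$ is stable for each $\mathcal A_i$.

Consider any justification. For every $k$-set $A$, it has a ground that cites only precedents in $A$. By Lemma 5, this ground has an AND node $\zeta$ such that $R(\zeta)\subseteq\bigcup_{i\in A}\mathcal A_i$ and $R(\zeta)$ is not bipartite. The edges of $N_{n,k}$ occurring in $R(\zeta)$ carry at least $k$ tags, so they carry exactly the tags in $A$. Different sets $A$ therefore give different subcases, and there are at least $\binom nk=\binom n{\lfloor n/2\rfloor}$ of them. ∎
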